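# Massive Multi-Player Bandits without Messages: Pooling Samples through Collisions below Saturation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a large Internet of Things (IoT) network, each device transmits rarely and sees only its own acknowledgements. We ask how much throughput $N$ devices must lose over $T$ slots while learning $K$ channels, if they never exchange a message and cannot sense. We assume that they share a clock, that they know their indices and all the sending probabilities $p_n\le1/2$, and that the load $L=\sum_n p_n/(1-p_n)$ is at most $K$. We give an algorithm with regret $\tilde O(N+\sqrt{T/N})$ when $K$ is fixed and the $p_n$, which may differ, are all of order $1/N$. If moreover $L\le K-1-\delta$ for a fixed $\delta>0$, $N$ is large and $T\ge N$, this is the minimax rate up to logarithms, while the rate of a central controller is $T^{1/3}+\sqrt{T/N}$. In this regime, giving up all messages costs only polylogarithmically many packets per device. The algorithm uses collisions to pool the samples of the whole network. It makes $O(K\log T)$ calls to an exact solver of the offline assignment problem.**

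## I. Introduction

Low-power networks connect many devices to a gateway through a few channels of unknown quality. Together, the devices sample the channels in almost every slot, but each of them holds only a small share of the samples. Dakdouk, Féraud, Varsier, Maillé and Laroche [1] propose to gather the samples through messages placed in the packets and relayed by the gateway. This requires a change of protocol and a downlink to every device. We study what can be achieved with the acknowledgement bit alone.

**Multi-Player Multi-Armed Bandits.** In the model of [1], devices are players and channels are arms. Player $n$ is active in each slot with probability $p_n$, and an active player selects an arm. A packet that is alone on arm $k$ is delivered with an unknown probability $\theta_k$, and colliding packets are lost. The regret is the expected number of packets lost in comparison with the best assignment of players to arms. We call *massive* the regime in which $K$ is fixed and every $p_n$ is of order $1/N$.

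**Related Work.** The model with equal probabilities is due to Bonnefoi et al. [2]. In [1] it is studied with unequal probabilities, and an explore-then-exploit algorithm is shown to have regret of order $T^{2/3}$ in the equal case. Richard, Boursier and Perchet [3] consider a central controller and equal probabilities. They prove a worst-case bound $O(\sqrt{KT\min\{Np,K\}\log T})$, as well as constant or logarithmic instance-dependent bounds. For unequal probabilities, Arroues-Paykin, Boursier and Perchet [4] show that the offline problem is NP-hard, analyze greedy approximations, and deduce centralized guarantees from [5]. They name decentralized learning with unequal probabilities as a major open challenge.

Communication through collisions was developed in [6]. Versions without sensing appear in [7], [8] and, for adversarial rewards, in [9]. From [8] we take the idea of first agreeing on a good arm. These works have at most $K$ players, all active in every slot.

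Our protocol also draws on consensus under noisy communication [10], [11]. The scheme of creating a weak bias in a population and then amplifying it, with random fluctuations breaking ties, is that of Clementi et al. [11]. There, each node directly samples noisy copies of other nodes' opinions. Here the observations are acknowledgements on a channel of unknown quality, and signals cost throughput. Computing sums over a shared channel is a known idea [12], as is updating a policy only when a sample count doubles [13].

**Contributions and paper organization.** The table compares worst-case bounds in the massive regime. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NT)$.

| Work | Probabilities | Coordination | Regret |
|---|---|---|---|
| [1] | equal | messages | $\tilde O(\sqrt N\,T^{2/3})$ |
| [3] | equal | controller | $\tilde O(\sqrt T)$ |
| [4] | unequal | controller | $\tilde O(\sqrt T)$, against an approximate optimum |
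| Theorem 1 ($L\le K$) | unequal | controller | $\tilde O(T^{1/3}+\sqrt{T/N})$ |
| **Theorem 3** ($L\le K$) | **unequal** | **own acknowledgements** | $\tilde O(N+\sqrt{T/N})$ |

Section II states the model. Section III proves a stability property of optimal assignments and derives the centralized bound (Theorem 1). Section IV shows how the players can agree on the sign of a sum of private numbers (Theorem 2), and hence pool their samples. Section V contains the main result, a regret bound without messages (Theorem 3), and lower bounds that match it in the massive regime when $L\le K-1-\delta$ (Theorem 4). All proofs are in the appendix.

## II. Massively Multi-Player Bandits without Messages

### A. Underlying assumptions

1) **Time is slotted.** The players share a slot counter and know $K$ and $T$. We take $N,K,T\ge2$.

2) **The traffic is known.** Each player knows its index and $p_1,\dots,p_N$. In [1] these probabilities are exchanged at the start. Here they are part of the configuration.

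3) **The traffic is not controlled.** Activations and external collisions are independent across players, arms and slots. An active player must transmit, and an inactive one cannot.

4) **A player sees only its own activations and acknowledgements.** There is no sensing, no message and no shared randomness. Private randomness is allowed.

5) **The network is not saturated.** With $p=\max_np_n$ and $o_n=p_n/(1-p_n)$, we assume
$$p\le\tfrac12,\qquad L=\sum_no_n\le K.$$

Nothing is assumed about $\theta\in[0,1]^K$. All $p_n$ are positive, and $\kappa\ge1$ denotes the smallest number such that
$$\frac1{\kappa N}\le p_n\le\frac\kappa N\quad\text{for all }n.$$
We also write $\iota=\lceil6\ln(2NKT)\rceil$.

### B. Problem Formulation

For a set $A$ of players, let
$$z(A)=\prod_{n\in A}(1-p_n),\qquad \ell(A)=\sum_{n\in A}o_n,\qquad g(A)=z(A)\ell(A).$$
Then $g(A)$ is the probability that exactly one member of $A$ is active. An *assignment* $\pi$ is a partition $(A_1,\dots,A_K)$ of the players, with empty parts allowed. We write $z_k,\ell_k,g_k$ for the values on $A_k$. The reward and the gap of $\pi$ are
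$$\mu_\theta(\pi)=\sum_k\theta_kg_k,\qquad \Delta_\theta(\pi)=\mu^*_\theta-\mu_\theta(\pi),\quad\text{where }\mu^*_\theta=\max_{\pi}\mu_\theta(\pi).$$

An algorithm is *silent* if it respects assumption 4. It is *centralized* if a controller, seeing all past activations, collisions between players and acknowledgements, chooses an assignment $\pi_t$ before the activations of slot $t$. A silent algorithm is a special case, since each player can draw its arm before knowing whether it is active.

**Definition 1** (Pseudo-regret)**.** $R(T)=\mathbb E\sum_{t=1}^T\Delta_\theta(\pi_t)$.

### C. Discussion

An informal calculation shows the difficulty. One player changes another's success probability by about $1/N$. Detecting this change takes about $N^2$ packets of the receiver, that is, $N^3$ slots for one bit.

We therefore let all players listen at once and combine what they hear. A second difficulty remains. An optimal assignment may put a single player on some arm, and that player then holds all the new samples of the arm. Reporting them is slow, so it must be done while the others keep transmitting almost optimally.

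## III. Optimistic Allocation below Saturation

### A. Stability of optimal assignments

Let $f(u)=ue^{-u}$ and $\phi(u)=f'(u)=(1-u)e^{-u}$. The first lemma says that an optimal assignment equalizes marginal rewards, up to a load of order $p$.

**Lemma 1.** *Let $\pi$ be optimal for $\theta\in(0,\infty)^K$. Then $\ell_k<1+2p$ for all $k$, and*
$$\theta_k\,\phi(\ell_k-3p)\ge\theta_j\,\phi(\ell_j)\qquad\text{whenever }\ell_k>0\text{ and }j\ne k.\tag{1}$$
*Moreover, some arm $a$ maximizes both $\theta_k$ and $g_k$, and it satisfies $\ell_a\ge L/(8K)$.*

**Lemma 2.** *Let $0\le\theta_k\le\bar\theta_k$, $\bar\theta_k>0$ and $\epsilon_k=\bar\theta_k-\theta_k$. Let $\pi$ be optimal for $\bar\theta$. There are $\xi_k\ge0$ with $\sum_k\xi_k\le7Kp$ such that*
$$\Delta_\theta(\pi)\le\sum_kr_k,\qquad r_k=\epsilon_k\min\Big\{g_k,\ \frac{3\epsilon_k}{\bar\theta_k}+\xi_k\Big\}.\tag{2}$$

The usual analysis of optimism keeps only the term $\epsilon_kg_k$. Lemma 2 shows that the loss is also bounded by a quadratic term plus a linear term whose coefficient is of order $p$.

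### B. Regret of optimism

For each arm we keep an *exposure* $W_k\ge1$, which is a sum of past values of $g_k$, and an estimate $\hat X_k\ge0$ of the corresponding number of deliveries. For a parameter $Q\ge100\iota$, the index of the arm is
$$\bar\theta_k=\frac{\hat X_k+10\sqrt{\iota(\hat X_k+Q)}}{W_k}.\tag{3}$$
The pair $(\hat X_k,W_k)$ is *accurate* if $|\hat X_k-\theta_kW_k|\le5\sqrt{\iota(\theta_kW_k+Q)}$.

**Lemma 3.** *An accurate pair satisfies*
$$0<\epsilon_k\le\frac{18\sqrt{\iota(\theta_kW_k+Q)}}{W_k},\qquad \bar\theta_kW_k+Q\le3(\theta_kW_k+Q).\tag{4}$$
*Consider at most $T$ slots, each using an assignment that is optimal for the indices of accurate pairs. For each $k$, let $\mathcal T_k$ be a set of these slots such that $3W_{k,t}\ge1+\sum_{s\in\mathcal T_k,\,s\le t}g_{k,s}$ for all $t\in\mathcal T_k$. Then*
$$\sum_k\sum_{t\in\mathcal T_k}r_{k,t}=O\Big(K\sqrt{pT\iota}+K\iota^{2/3}T^{1/3}+K\iota^{3/2}\sqrt Q\Big).$$

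**Theorem 1. *Centralized upper bound.*** *For known traffic with $p\le1/2$ and $L\le K$, there is a centralized algorithm such that, for every $\theta\in[0,1]^K$,*
$$R(T)=O\Big(K\sqrt{pT\iota}+K\iota^{2/3}T^{1/3}+K\iota^2\Big).$$

## IV. Collaborative Estimation through Collisions

### A. Principle

If each player $n$ transmits on arm $a$ with probability $q_n$, then player $n$ succeeds there with probability
$$\theta_a\,\frac{q_n}{1-q_n}\prod_m(1-q_m).$$
The logarithm of the product is a sum to which every player contributes one term. By slightly changing $q_n$, a player adds a private number to this sum, and the acknowledgements give everyone a noisy reading of the total. The players then add up their readings in the same way, and repeat until all readings have the same sign.

**Definition 2** (Carrier)**.** *A carrier is a triple $(x,a,\eta)$ known to all players, where $x$ is a distribution over arms, $a$ is an arm with $x_a\ge1/(8K)$ and $Lx_a\le2$, and $0<\eta\le1$. It is valid if $\eta/8\le\theta_a\le4\eta$.*

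### B. Description of the algorithms

The three procedures below use a given carrier. Their durations depend only on parameters known to all players. Let $\beta=1/(32K\kappa N)$, and let $[u]_c$ denote $u$ clipped to $[-c,c]$.

**Algorithm 1: Poll.** *Inputs:* a set $A$ of *speakers* with private values $s_n\in[-1,1]$, and a gain $\Gamma\ge1$.

1. Set $M=\lceil2^{22}\iota\Gamma^2/(N^2\beta^3\eta)\rceil$ and $V=4\eta\beta M$. The poll has $M$ slots with $\sigma=+1$, followed by $M$ slots with $\sigma=-1$.
2. Every active player draws an arm from $x$. A non-speaker uses that arm, so its probability of transmitting on $a$ is $q_n=p_nx_a$.
3. A speaker that draws $a$ randomly diverts its packet to a fixed other arm, so that its probability $q_n$ of transmitting on $a$ satisfies
$$1-q_n=(1-p_nx_a)\,e^{\beta(1+\sigma s_n)}.\tag{5}$$
4. Every player records each of its acknowledgements on $a$ with probability $\beta(1-q_n)/q_n$.
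5. Player $n$ returns $y_n=(Y_n^+-Y_n^-)/(32\sqrt{V\iota})$, where $Y_n^\pm$ counts its records in the two halves.

**Algorithm 2: Vote.** *Inputs:* a set $A$, private values $s_n\in[-1,1]$ for $n\in A$, and a margin $\rho>0$.

1. Run an *opening poll* with these inputs and gain $1+\sqrt N/\rho$.
2. Run $12\iota$ further polls with gain $32\sqrt\iota$, in which all players speak. Player $n$ uses the value $[y_n]_{1/2}+\chi_n/(16\sqrt\iota)$, where $y_n$ is its previous reading and $\chi_n$ is a fresh private uniform sign.
3. Each player returns the sign of its last reading.

Suppose now that a fixed, commonly known policy has been played for a segment of at most $T$ slots. Let $X_n$ be the number of acknowledgements that player $n$ received on arm $k$, and let $X=\sum_nX_n$. We have $\mathbb EX_n=\theta_kw_n$, where $w_n$ is known to all. Put
$$w=\sum_nw_n>0,\qquad A=\{n:w_n>0\},\qquad \omega=\max_n\frac{w_n}w\in\Big[\frac1N,1\Big].$$

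**Algorithm 3: Pool.** *Inputs:* the private counts $X_n$, and a common number $U$ fixed before the segment.

1. Set $b=5\sqrt{\omega U\iota}$, $\alpha=\sqrt U/(K\iota)$ and $I=[0,T]$.
2. Repeat $\iota$ times. Let $h$ be the midpoint of $I$. Run Vote on $A$ with $s_n=[(X_n-hw_n/w)/b]_1$ and $\rho=\alpha/b$. Keep the upper half of $I$ if the result is positive, and the lower half otherwise.
3. Return the lower endpoint of $I$.

### C. Analysis of the algorithms

Write $S=\sum_{n\in A}s_n$.

**Lemma 4.** *Poll is well defined for every carrier and lasts $O(\Gamma^2(K\kappa)^3\iota N/\eta)$ slots. If the carrier is valid, the inputs determine a number $v$ that has the sign of $S$ and satisfies $|v|\ge\Gamma|S|/N$. With probability $1-O(Ne^{-\iota})$,*
$$|y_n-v|\le\tfrac18\ \text{ for all }n,\qquad\Big|\sum_ny_n-Nv\Big|\le\tfrac18\sqrt N.\tag{6}$$

**Theorem 2. *Agreement.*** *With a valid carrier, with probability $1-O(N\iota e^{-\iota})$, all players return the same sign from Vote, and it is the sign of $S$ if $|S|\ge\rho$. The opening poll lasts $O\big((K\kappa)^3\iota(1+N/\rho^2)N/\eta\big)$ slots, and the other polls last $O\big((K\kappa\iota)^3N/\eta\big)$ slots in total.*

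For constant $K$, $\kappa$ and $\eta$, a sum of $N$ private numbers is thus compared with zero, at precision $\sqrt N$, using polylogarithmically many packets per player. The players agree even when $S=0$.

**Lemma 5.** *Suppose that the carrier is valid and $U\ge\max\{\theta_kw,N\iota\}$. With probability $1-O(N\iota^2e^{-\iota})$, all players return the same number from Pool, and it is within $\sqrt U/(K\iota)+1$ of $X$. The opening polls last at most $B\omega N^2/\eta$ slots in total and the other polls at most $BN/\eta$, where $B=C_0K^5\kappa^3\iota^5$ and $C_0\ge1$ is a universal constant.*

When only $|A|$ players hold samples, pooling takes about $N^2/|A|$ slots. Only those players speak during the opening polls, at a cost of about $|A|/N$ per slot. The cost of speaking is therefore about $N$, whatever the size of $A$.

## V. Learning without Messages

### A. Description of the algorithm

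Let $Q=4K\kappa BN$. The *uniform policy* lets every active player draw its arm from the uniform distribution $x^u$. Let $g^u$ be the probability that a given arm then carries exactly one packet. Ties are broken by a common rule, and the algorithm stops at slot $T$.

**Algorithm 4: Silent-UCB.**

*Stage 1: find a carrier.* For $\eta=1,\frac12,\frac14,\dots$ and, for each $\eta$, for $a=1,\dots,K$, run the following test.

1. Play the uniform policy for $\lceil3000K\kappa N\iota/\eta\rceil$ slots. Player $n$ computes its own estimate $\hat\theta^{(n)}=X_n/w_n$ of $\theta_a$.
2. Run Vote with the carrier $(x^u,a,\eta)$, all players speaking and $\rho=N$. Player $n$ uses $s_n=1$ if $\hat\theta^{(n)}\ge\eta$, and $s_n=-1$ otherwise.
3. A player moves to Stage 2, keeping this carrier, if its result is positive and $\hat\theta^{(n)}\ge\eta/2$.

*Stage 2: initialize.* Play the uniform policy for $\tau_0=\lceil2Q/(\eta g^u)\rceil$ slots. For each arm $k$, set $W_k=\tau_0g^u$ and obtain $\hat X_k$ from Pool with $U=12Q$.

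*Stage 3: repeat the following phase.*

1. Compute the indices (3), an assignment $\pi$ optimal for $\bar\theta$, and its arm $a$ from Lemma 1. Use the carrier $(x,a,\eta)$ with $x_k=\ell_k/L$.
2. Play $\pi$ for $\tau=\lfloor\min_{k:g_k>0}W_k/g_k\rfloor$ slots. Call arm $k$ *counted* if $\tau g_k\ge Q/\eta$.
3. For each counted arm $k$, run Pool on this segment with $U=\bar\theta_kW_k+Q$. Add the result to $\hat X_k$, and add $\tau g_k$ to $W_k$.

### B. Analysis of the algorithm

**Theorem 3. *Pseudo-regret upper bound.*** *Under assumptions 1–5, Algorithm 4 is silent and, for every $\theta\in[0,1]^K$,*
$$R(T)=O\Big(K\sqrt{pT\iota}+K^8\kappa^6\iota^6N\Big).$$

The bound needs no gap between assignments and no lower bound on any channel quality. Each player solves the offline problem once per phase, hence $O(K\log T)$ times. For equal probabilities, the greedy algorithm of [1, Theorem 2] does this in polynomial time. For unequal probabilities the problem is NP-hard in general [4], and we make no claim about running time.

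**Theorem 4. *Pseudo-regret lower bounds.*** *Fix $K$, $\kappa_0\ge1$ and $\delta\in(0,1)$. There are $c>0$ and $N_0$ such that, for every $T$ and every traffic with $N\ge N_0$, $\kappa\le\kappa_0$ and $L\le K-1-\delta$:*

*(a) every centralized algorithm has $R(T)\ge c\,(T^{1/3}+\sqrt{T/N})$ for some $\theta$;*

*(b) every silent algorithm has $R(T)\ge c\min\{T,N\}$ for some $\theta$.*

*In addition, there is a universal constant $c'>0$ such that:*

*(c) if all $p_n$ equal $p$, $N\ge K$, $L\le K/4$ and $T\ge p^{-3}$, every centralized algorithm has $R(T)\ge c'K\sqrt{pT}$ for some $\theta$.*

Part (c) shows that the leading term of Theorem 3 is optimal in $K$, $p$ and $T$ together, up to $\sqrt\iota$. Theorems 1, 3 and 4, with the trivial bound $R(T)\le KT$, give both minimax rates.

**Corollary 1.** *Fix $K$, $\kappa_0$ and $\delta$. For every traffic with $N\ge N_0$, $\kappa\le\kappa_0$ and $L\le K-1-\delta$,*
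$$\inf_{\text{silent}}\ \sup_\theta R(T)=\tilde\Theta\Big(\min\{T,N\}+\sqrt{T/N}\Big),\qquad \inf_{\text{centralized}}\ \sup_\theta R(T)=\tilde\Theta\Big(T^{1/3}+\sqrt{T/N}\Big).$$

For $T\ge N^3$ the two rates coincide, and both decrease when the same load is divided among more devices. For a given horizon, the silent rate is smallest when $N$ is of order $T^{1/3}$, where it equals $T^{1/3}$.

## VI. Conclusion

For known traffic below saturation, with a fixed number of channels and sending probabilities of order $1/N$, acknowledgements suffice to pool the samples of the whole network. The overhead is polylogarithmic per device. The resulting regret is minimax optimal up to logarithms when $L\le K-1-\delta$.

The constants and the powers of $K$, $\kappa$ and $\iota$ in the overhead are large, so the algorithm establishes a rate and is not tuned for deployment. For loads between $K-1$ and $K$ we prove only upper bounds, and saturated networks are not treated. Natural next steps are to remove the player indices and to find the optimal overhead when the sending probabilities span many orders of magnitude.

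## Appendix

### A. Notations and standard facts

| notation | meaning |
|---|---|
| $p,\ o_n,\ L$ | largest sending probability, odds of player $n$ (so $o_n\le2p$), total load |
| $\ell_k,\ g_k$ | load of arm $k$, probability that it carries exactly one packet |
| $W_k,\ \hat X_k,\ \bar\theta_k,\ \epsilon_k$ | exposure, estimated deliveries, index, $\bar\theta_k-\theta_k$ |
| $\theta_{\max}$ | $\max_k\theta_k$ |
| $B,\ Q$ | $C_0K^5\kappa^3\iota^5$ and, in Algorithm 4, $4K\kappa BN$ |

Constants in $O(\cdot)$ are universal unless stated otherwise. Note that $\iota\ge17$. The function $\phi$ decreases on $(-\infty,2]$, is positive exactly on $(-\infty,1)$, and satisfies $\phi'\le-1/e$ on $[0,1]$.

From $e^{-u/(1-u)}\le1-u\le e^{-u}$ we obtain
$$e^{-\ell(A)}\le z(A)\le e^{-(1-p)\ell(A)},\qquad\prod_n(1-p_nu)\ge e^{-Lu}\quad(0\le u\le1).\tag{7}$$
For $n\notin A$, expanding the definition of $g$ gives the identity of [1, Lemma 1]:
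$$g(A\cup\{n\})-g(A)=p_n\,z(A)\,(1-\ell(A)).\tag{8}$$

Let $Y$ be a partial sum of an adapted sequence of Bernoulli variables, and let $m$ be the sum of their conditional means. For $|\lambda|\le1$, the process $\exp(\lambda(Y-m)-\lambda^2m)$ is a supermartingale. For fixed $\lambda\in(0,1]$, Ville's inequality therefore gives $|Y-m|\le\lambda m+\iota/\lambda$ at all times, except with probability $2e^{-\iota}$. We use two consequences.

**(C1)** If $Y$ is binomial with mean at most $U$, and $U\ge\iota$, then $|Y-\mathbb EY|\le2\sqrt{U\iota}$ except with probability $2e^{-\iota}$. To see this, take $\lambda=\sqrt{\iota/U}$.

**(C2)** For a sequence of length at most $T$, we have $|Y-m|\le3\sqrt{\iota(m+\iota)}$ at all times, except with probability $2(\iota+1)e^{-\iota}$. To see this, take a union bound over $\lambda\in\{1,\frac12,\dots,2^{-\iota}\}$, and use a value within a factor 2 below $\sqrt{\iota/(m+\iota)}$.

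### B. Proofs

#### 1) Proof of Lemma 1

Take $n\in A_k$, and write $z'$ and $\ell'$ for the values on $A_k\setminus\{n\}$. Moving $n$ to an arm $j\ne k$ cannot increase the reward, so (8) gives
$$\theta_kz'(1-\ell')\ge\theta_jz_j(1-\ell_j).\tag{9}$$
If $\ell'\ge1$, then $\ell_k>1$. Since $L\le K$, some other arm has $\ell_j<1$, which contradicts (9). Hence $\ell'<1$ and $\ell_k<1+2p$.

By (7), $z'\le e^{-(\ell'-p)}$, and therefore
$$z'(1-\ell')\le\phi(\ell'-p)\le\phi(\ell_k-3p).$$
If $\ell_j\le1$, then $z_j(1-\ell_j)\ge\phi(\ell_j)$, and (1) follows from (9). If $\ell_j>1$, the right side of (1) is negative and the left side is positive.

Among the arms with the largest $\theta_k$, let $a$ have the largest $g_k$. If $g_j>g_a$ for some $j$, then $\theta_j<\theta_a$, and swapping $A_j$ and $A_a$ increases the reward. Thus $a$ also maximizes $g_k$. Since all loads are at most 2,
$$\ell_a\ge g_a\ge\frac1K\sum_kz_k\ell_k\ge\frac{e^{-2}L}K\ge\frac L{8K}.\qquad\square$$

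#### 2) Proof of Lemma 2

We may assume that all $\theta_k$ are positive. The general case follows by applying the result to $(1-h)\theta+h\bar\theta$ and letting $h\to0$ along a sequence on which $\xi$ converges.

Let $\pi^*$ be optimal for $\theta$, with values $\ell_k^*$ and $g_k^*$. We first find $\xi'_k\ge0$ such that
$$(\ell_k-\ell_k^*)_+\le3\epsilon_k/\bar\theta_k+\xi_k',\qquad\sum_k\xi'_k\le3Kp.\tag{10}$$

Suppose that $\ell_j\ge\ell_j^*-3p$ for every $j$. Both load vectors sum to $L$, so
$$\sum_k(\ell_k-\ell_k^*)_+=\sum_j(\ell_j^*-\ell_j)_+\le3Kp,$$
and (10) holds.

Otherwise, fix $j$ with $\ell_j<\ell_j^*-3p$. Consider any $k$ with $\ell_k>\ell_k^*+3p$. Applying (1) to $\pi$ and to $\pi^*$, and using $\ell_j^*-3p<1$, we get
$$\bar\theta_k\phi(\ell_k-3p)\ge\bar\theta_j\phi(\ell_j)\ge\theta_j\phi(\ell_j^*-3p)\ge\theta_k\phi(\ell_k^*).$$
Since $0\le\ell_k^*<\ell_k-3p<1$, it follows that
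$$\frac{\ell_k-3p-\ell_k^*}e\le\phi(\ell_k^*)-\phi(\ell_k-3p)\le\Big(1-\frac{\theta_k}{\bar\theta_k}\Big)\phi(\ell_k^*)\le\frac{\epsilon_k}{\bar\theta_k}.$$
Thus (10) holds with $\xi'_k=3p$ for all $k$.

By (7) and $\ell_k\le2$, we have $g_k\le f(\ell_k)+2p$ and $g_k^*\ge f(\ell_k^*)$. The function $f$ is 1-Lipschitz on $[0,\infty)$ and increases on $[0,1]$. Since $\ell_k^*<1+2p$, this gives $f(\ell_k)-f(\ell_k^*)\le(\ell_k-\ell_k^*)_++2p$. With $\xi_k=\xi_k'+4p$, we conclude that
$$g_k-g_k^*\le\min\{g_k,\ 3\epsilon_k/\bar\theta_k+\xi_k\}.$$
Finally, the optimality of $\pi$ for $\bar\theta$ gives
$$\Delta_\theta(\pi)=\sum_k\bar\theta_k(g_k^*-g_k)+\sum_k\epsilon_k(g_k-g_k^*)\le\sum_k\epsilon_k(g_k-g_k^*).\qquad\square$$

#### 3) Proof of Lemma 3

Put $m=\theta_kW_k$. Since $Q\ge100\iota$, we have $\sqrt{\iota(m+Q)}\le(m+Q)/10$. Accuracy then gives $\frac12(m+Q)\le\hat X_k+Q\le\frac32(m+Q)$. The square-root term of (3) therefore lies between 7 and 13 times $\sqrt{\iota(m+Q)}$, and (4) follows.

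Fix $k$, omit it from the notation, and restrict all sums to $\mathcal T_k$. Let $G_t=1+\sum_{s\le t}g_s\le3W_t$. Comparison with integrals gives
$$\sum_t\frac{g_t}{G_t}\le\ln(1+T)\le\iota,\qquad\sum_t\frac{u_t}{\sqrt{G_t}}\le2\Big(\sum_tu_t\Big)^{1/2}\quad\text{if }0\le u_t\le g_t.\tag{11}$$

In slots with $\theta W_t\le Q$, (4) gives $r_t=O(\sqrt{\iota Q}\,g_t/G_t)$. These slots contribute $O(\iota^{3/2}\sqrt Q)$.

In the other slots, $\epsilon_t=O(\sqrt{\iota\theta/G_t})$. Since $\theta\le\min\{1,\bar\theta_t\}$,
$$r_t=O\Big(\min\Big\{g_t\sqrt{\frac\iota{G_t}},\ \frac\iota{G_t}\Big\}+\min\{g_t,\xi_t\}\sqrt{\frac\iota{G_t}}\Big).$$
For the first term, split the slots according to whether $G_t\le G^\circ=\iota^{1/3}T^{2/3}$. By (11), its sum is at most $2\sqrt{\iota G^\circ}+\iota T/G^\circ=3\iota^{2/3}T^{1/3}$.

The second term sums to at most $2(\iota\sum_t\xi_{k,t})^{1/2}$. Since $\sum_{k,t}\xi_{k,t}\le7KpT$, the Cauchy–Schwarz inequality bounds its sum over all arms by $2K\sqrt{7pT\iota}$. $\square$

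#### 4) Proof of Theorem 1

Take $Q=100\iota$. At slot $t$, let $W_k=1+\sum_{s<t}g_{k,s}$, let $\hat X_k$ be the number of past deliveries on arm $k$, and play an assignment optimal for (3). By (C2), all pairs are accurate at all times, except with probability $O(K\iota e^{-\iota})$.

The gaps sum to at most $KT$, so the exceptional event contributes $O(1)$. Outside it, apply Lemmas 2 and 3 with $\mathcal T_k=\{1,\dots,T\}$. $\square$

#### 5) Proof of Lemma 4

Let $u=p_nx_a$, so that $\beta\le u/4$. We have $(1-u)e^{2\beta}\le(1-u)e^{u/2}\le1-u/2$. Hence (5) gives $u/2\le q_n\le u$, and the diversion can be implemented. Also $q_n\ge\beta$, so the recording probability is at most 1. The duration follows from the definitions of $M$ and $\beta$.

Put $Z=e^{\beta|A|}\prod_m(1-p_mx_a)$. By (7), $Z\ge e^{-2}$. In a slot of sign $\sigma$, player $n$ makes a record with probability
$$\theta_aq_n\prod_{m\ne n}(1-q_m)\cdot\frac{\beta(1-q_n)}{q_n}=\beta\theta_a\prod_m(1-q_m)=\beta\theta_aZe^{\sigma\beta S}.$$
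This probability does not depend on $n$, and it is at most $4\eta\beta$ for a valid carrier. All readings therefore have the same mean
$$v=\frac{2M\beta\theta_aZ\sinh(\beta S)}{32\sqrt{V\iota}}.$$
The choice of $M$ gives $\sqrt{V/\iota}\ge4096\,\Gamma/(N\beta)$, and in particular $V\ge\iota$. Using $\theta_a\ge\eta/8$, we get
$$|v|\ge\frac{\beta|S|\sqrt{V/\iota}}{512e^2}\ge\frac{\Gamma|S|}N.$$

Each $Y_n^\pm$ is binomial with mean at most $V$. At most one player makes a record in any slot, so each of the two sums $\sum_nY_n^\pm$ is also binomial, with mean at most $NV$. Applying (C1) to these $2N+2$ variables gives (6). No independence between the players' counts is needed. $\square$

#### 6) Proof of Theorem 2

Number the polls $0,\dots,12\iota$. Let $S_i$ be the sum of the inputs of poll $i$, and let $v_i$ be its number from Lemma 4. By that lemma and Hoeffding's inequality, with probability $1-O(N\iota e^{-\iota})$, (6) holds in every poll and every draw of signs satisfies $|\sum_n\chi_n|\le2\sqrt{N\iota}$. On this event the following two implications hold, together with their mirror images for negative values.

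- If $v_i\ge1/4$, all readings are at least $1/8$, and all next inputs are at least $1/16$. Hence $v_{i+1}\ge32\sqrt\iota/16\ge1/4$.
- If $N^{-1/2}\le v_i<1/4$, no reading is clipped. Hence $S_{i+1}\ge Nv_i-\sqrt N/4\ge Nv_i/2$, and $v_{i+1}\ge2v_i$.

Recall that $\iota\ge\log_2N$. If $|v_i|\ge N^{-1/2}$ for some $i\le11\iota$, it follows that $|v_{12\iota}|\ge1/4$ and that all players return the sign of $v_i$. When $|S|\ge\rho$, this applies with $i=0$, by the choice of the opening gain.

It remains to treat arbitrary $S$. The sum $\Xi=\sum_n\chi_n$ is symmetric, with $\mathbb E\Xi^2=N$ and $\mathbb E\Xi^4\le3N^2$. The Paley–Zygmund inequality gives $\mathbb P(|\Xi|\ge\sqrt N/2)\ge3/16$. Given the past, $S_{i+1}$ is a constant plus $\Xi/(16\sqrt\iota)$. So with conditional probability at least $3/32$, we have $|S_{i+1}|\ge\sqrt N/(32\sqrt\iota)$, and hence $|v_{i+1}|\ge N^{-1/2}$. The probability that this happens in none of the polls $1,\dots,11\iota$ is at most $(29/32)^{11\iota}\le e^{-\iota}$.

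The durations follow from Lemma 4. $\square$

#### 7) Proof of Lemma 5

Each $X_n$ is binomial with mean at most $\omega U$, and $\omega U\ge\iota$. The total $X$ is binomial with mean at most $U$. By (C1), with probability $1-O(Ne^{-\iota})$, every $n$ satisfies
$$|X_n-Xw_n/w|\le2\sqrt{\omega U\iota}+2\omega\sqrt{U\iota}\le4b/5.$$

The function $S(h)=\sum_{n\in A}[(X_n-hw_n/w)/b]_1$ is nonincreasing on $\mathbb R$. Since $\alpha\omega\le b/5$, no term is clipped at $h=X\pm\alpha$. Hence $S(X-\alpha)=\rho$ and $S(X+\alpha)=-\rho$.

By Theorem 2, with probability $1-O(N\iota^2e^{-\iota})$, every vote is unanimous, is positive when $h\le X-\alpha$, and is negative when $h\ge X+\alpha$. The lower endpoint of $I$ then stays at most $X+\alpha$, and the upper endpoint stays at least $X-\alpha$. The final length of $I$ is $T2^{-\iota}\le1$, which proves the error bound.

There are $\iota$ votes, each with $N/\rho^2=25K^2\iota^3\omega N\ge1$. Theorem 2 gives the durations. $\square$

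#### 8) Proof of Theorem 3

*a) Failures.* We apply (C1), Theorem 2 and Lemma 5 conditionally on the past, up to the first time one of their conclusions fails. Steps b) to d) verify their hypotheses by induction. In particular, the players have a common state up to that time. There are $O(KT)$ such applications before the horizon, and we also use (C2) once per arm.

The probability of any failure is thus $O(KTN\iota^2e^{-\iota})$, which contributes $O(1)$ to the regret. On the complementary event, we bound the sum over slots of the expected gap given the past.

*b) Stage 1.* We show by induction that $\theta_{\max}\le4\eta$ at every level reached. This holds for $\eta=1$.

By (7), a uniform slot contributes at least $1/(eK\kappa N)$ to $w_n$. In each test we therefore have $w_n\ge1024\iota/\eta$, and (C1) with $U=4\eta w_n$ gives $|\hat\theta^{(n)}-\theta_a|\le\eta/8$ for all $n$. There are three cases.

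- If $\theta_a<\eta/8$, all estimates are below $\eta/2$. Nobody leaves, whatever the vote returns.
- If $\theta_a\ge\eta/8$, the carrier is valid and the vote is unanimous. If it is positive, some input was $+1$, so $\theta_a\ge7\eta/8$. All estimates then exceed $\eta/2$, and everybody leaves.
- If $\theta_a\ge\eta/8$ and the vote is negative, nobody leaves. Some input was $-1$, so $\theta_a<9\eta/8$.

If all arms are rejected at level $\eta$, then $\theta_{\max}<9\eta/8\le4(\eta/2)$, which completes the induction. If the players leave Stage 1, they do so together, with a valid carrier and with
$$7\eta/8\le\theta_{\max}\le4\eta.\tag{12}$$

A test lasts at least $1/\eta$ slots, so at most $K\iota$ tests begin before the horizon. Each lasts $O((K\kappa\iota)^3N/\eta)$ slots, and each slot costs at most $K\theta_{\max}\le4K\eta$. Stage 1 therefore costs $O(BN)$.

*c) Stage 2.* We have $g^u\ge1/(eK\kappa)$ and $2Q/\eta\le W_k\le3Q/\eta$. Thus $U=12Q$ is admissible in Lemma 5. Under the uniform policy $w_n$ is proportional to $p_n/(1-p_n/K)$, so $\omega\le2\kappa^2/N$. The stage lasts $O(K^2\kappa^2BN/\eta)$ slots and costs $O(K^3\kappa^2BN)$.

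*d) Invariants of Stage 3.* In each phase, $\tau g_k\le W_k$ for every arm. An arm attaining the minimum in the definition of $\tau$ has $\tau g_k\ge W_k/2\ge Q/\eta$. It is counted, and its exposure grows by a factor of at least $3/2$. Exposures lie in $[1,T]$, so the number of phases, with Stage 2 included, is at most $2+K\log_{3/2}T\le K\iota$.

We next show that all pairs are accurate at the start of each phase. Put $m=\theta_kW_k$. Whether an arm is counted is decided before the segment is played. By (C2), the true number of deliveries on arm $k$ in its pooled segments is therefore within $3\sqrt{\iota(m+Q)}$ of $m$.

By the induction hypothesis and (4), every earlier call of Pool for this arm used $U\le12(m+Q)$. By Lemma 5, their errors add up to at most
$$\sqrt{12(m+Q)}+K\iota\le2\sqrt{\iota(m+Q)},$$
where we used $Q\ge(K\iota)^2$. This proves accuracy. It follows that $\theta_k\tau g_k\le\bar\theta_kW_k$. Since also $Q\ge N\iota$, the value of $U$ in the new phase is admissible.

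Finally, (4), (12), $W_k\ge2Q/\eta$ and $Q\ge1296\iota$ give
$$\epsilon_k\le27\eta\sqrt{\iota/Q}\le3\eta/4.\tag{13}$$
Lemma 1 gives $x_a\ge1/(8K)$ and $Lx_a=\ell_a\le2$. Since $\bar\theta_a=\max_k\bar\theta_k\ge\theta_{\max}$, (12) and (13) give $\eta/8\le\theta_a\le4\eta$. The carrier of the phase is valid.

*e) Slots in which $\pi$ is played.* Let $P$ be the sum of the gaps in step 2 of all phases. Let $\mathcal T_k$ consist of those slots that belong to phases where $k$ is counted. For $t\in\mathcal T_k$ we have $\sum_{s\in\mathcal T_k,s\le t}g_{k,s}\le2W_{k,t}$, so Lemma 3 applies.

In a phase where $k$ is not counted, its terms in (2) add up to at most $\epsilon_k\tau g_k\le Q$, by (13). Moreover,
$$\iota^{2/3}T^{1/3}=(\iota/p)^{1/3}\big(\sqrt{pT\iota}\big)^{2/3}\le\iota/p+\sqrt{pT\iota},$$
and $1/p\le\kappa N\le Q$. Hence
$$P=O\big(K\sqrt{pT\iota}+K^2\iota Q\big).\tag{14}$$

*f) Slots in which the players pool.* For a counted arm $k$ we have $w_n=\tau z_ko_n$ on $A_k$. Thus $\omega\le2p/\ell_k$ and $|A_k|\omega\le2\kappa^2$. Since $\tau\ell_k\ge\tau g_k\ge Q/\eta$, the call of Pool lasts at most
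$$\frac{2B\omega N^2}\eta\le\frac{4\kappa BN}{\eta\ell_k}\le\frac{4\kappa BN\,\tau}Q=\frac\tau K\tag{15}$$
slots. Summed over these slots, the number of speakers is at most
$$(|A_k|\omega+1)\frac{BN^2}\eta\le\frac{3\kappa^2BN^2}\eta.\tag{16}$$

If every player followed $x$, then by (7) arm $j$ would carry exactly one packet with probability at least
$$\sum_np_nx_je^{-Lx_j}\ge(1-p)\ell_je^{-\ell_j}\ge(1-p)e^{-2p}g_j\ge(1-3p)g_j.$$
A speaker diverts a packet with probability at most $p$. Each diversion changes $\sum_j\theta_j\mathbf 1\{\text{arm }j\text{ carries exactly one packet}\}$ by at most $2\theta_{\max}$. By (12), a poll slot with $s$ speakers therefore has expected gap at most
$$\Delta_\theta(\pi)+12Kp\eta+8p\eta s.$$

By (15), a phase has no more pooling slots than the $\tau$ slots already played. The terms $\Delta_\theta(\pi)$ thus add up to at most $P$ over all phases.

A call lasts at most $2BN^2/\eta$ slots, and $p\le\kappa/N$. Together with (16), this bounds the other two terms by $24(K+\kappa^2)\kappa BN$ per call. There are at most $K^2\iota$ calls.

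*g) Total.* Adding b), c), e) and f),
$$R(T)=O\big(K\sqrt{pT\iota}+K^3\kappa^3\iota BN\big)=O\big(K\sqrt{pT\iota}+K^8\kappa^6\iota^6N\big).\qquad\square$$

#### 9) Proof of Theorem 4

Parts (a) and (c) use the standard hypercube testing method (see [14]) in the following form.

**Lemma 6.** *Let $\mathcal B$ be a set of arms, $0<\nu\le1/2$, $0<d\le\nu/2$ and $\gamma>0$. For $\sigma\in\{\pm1\}^{\mathcal B}$, let $\theta^\sigma_k=\nu+\sigma_kd$ on $\mathcal B$, the other coordinates being fixed. Suppose that for all $\sigma$ and $\pi$,*
$$\Delta_{\theta^\sigma}(\pi)\ge d\sum_{k:\sigma_k=-1}g_k+d\sum_{k:\sigma_k=+1}(\gamma-g_k)_+.\tag{17}$$
*Then every centralized algorithm has $R(T)\ge\frac{|\mathcal B|}2\min\{\frac\nu{32d},\frac{d\gamma T}4\}$ for some $\sigma$.*

*Proof.* Fix $k\in\mathcal B$ and all signs but $\sigma_k$. Let $\mathbb P_\pm$ be the two laws of the history, and let $G=\sum_tg_{k,t}$. The $k$-th term of (17) contributes at least $R_-=d\,\mathbb E_-G$ to the regret under the first model, and at least $R_+=d\,\mathbb E_+(\gamma T-G)_+$ under the second.

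The controller receives a sample of arm $k$ only when the arm carries exactly one packet. The chain rule and the bound $\mathrm{kl}(u,u')\le(u-u')^2/(u'(1-u'))$ give
$$\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le\frac{16d^2}\nu\,\mathbb E_-G.$$
If this divergence is at least $1/2$, then $R_-\ge\nu/(32d)$. Otherwise, Pinsker's inequality bounds the total variation distance by $1/2$, and
$$R_-+R_+\ge\frac{d\gamma T}2\Big(\mathbb P_-\big(G\ge\tfrac{\gamma T}2\big)+\mathbb P_+\big(G<\tfrac{\gamma T}2\big)\Big)\ge\frac{d\gamma T}4.$$
Average over $\sigma$ and sum over $k$. $\square$

In parts (a) and (b), constants may depend on $K$, $\kappa_0$ and $\delta$. We have $L\ge1/\kappa_0$ and $1/(\kappa_0N)\le p\le\kappa_0/N$.

*Part (a).* We place arm $K$ at the threshold where it starts to be used. Let $\theta(u)=(\frac12,\dots,\frac12,u)$, and let $\mu^*(u)$ be its optimal reward, which is continuous and nondecreasing in $u$. Let $\mu_0$ be the best reward among assignments that leave arm $K$ empty. Put $\lambda=L/(K-1)$, which is bounded away from 0 and 1.

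Some arm $j<K$ always has load at most $\lambda$. If $u>0$ and an optimum for $\theta(u)$ uses arm $K$, then (1) gives $u\phi(-3p)\ge\phi(\lambda)/2$. If $u>1/2$, moving a whole nonempty group to an empty arm $K$ increases the reward, so $\mu^*(u)>\mu_0$. The largest $\nu$ with $\mu^*(\nu)=\mu_0$ therefore exists and satisfies
$$\frac{\phi(\lambda)}{2\phi(-3p)}\le\nu\le\frac12.$$
In particular, $\nu$ is bounded away from 0 and $\phi(\lambda)/2\le\nu+O(p)$.

Let $\nu<u\le1$, and take an optimum for $\theta(u)$. It uses arm $K$, so $\ell_K\ge p/\kappa_0^2$. If $\ell_K<\lambda$, some arm $k<K$ has load at least $\lambda-\ell_K>0$, and (1) gives
$$u(1-2\ell_K)\le u\phi(\ell_K)\le\tfrac12\phi(\lambda-\ell_K-3p)\le\nu+O(\ell_K+p).$$
Hence $u-\nu+p=O(\ell_K)$. This conclusion is immediate if $\ell_K\ge\lambda$. Since $g_K\ge e^{-2}\ell_K$, we obtain $g_K\ge c_1(u-\nu+p)$ for a constant $c_1>0$.

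Take $u=\nu+d/2$ with $0<d\le\nu/2$, and evaluate its optimum in the model $\theta(\nu+d)$. This gives $\mu^*(\nu+d)\ge\mu_0+d\gamma$, where $\gamma=c_1(p+d)/4$. Also $\mu^*(\nu-d)=\mu_0$, and every assignment has $\mu_{\theta(\nu\pm d)}(\pi)\le\mu_0\pm dg_K$. Since gaps are nonnegative, (17) holds with $\mathcal B=\{K\}$.

Let $D=\max\{T^{1/3},\sqrt{pT}\}$ and $d=\nu/(2D)$. We have $T(p/D+1/D^2)\ge D$, so Lemma 6 gives $R(T)=\Omega(D)$, which proves (a).

*Part (b).* Choose an arm $k$ uniformly at random, and set $\theta_k=1$ and all other means to 0. Until a player has been active, its choice of arm depends only on its private randomness. The probability that it has been active before slot $t$ is at most $(t-1)p$. The expected load assigned to arm $k$ at slot $t$ is therefore at most $L/K+Lp(t-1)$.

The function $F(u)=f(\min\{u,1\})$ is concave, nondecreasing and 1-Lipschitz. By (7), $g_k\le F(\ell_k)/(1-p)\le F(\ell_k)+p$. Filling arm $k$ to a load between $\min\{L,1\}-2p$ and $\min\{L,1\}$ shows that $\mu^*_\theta\ge F(L)-2p$. By Jensen's inequality, the expected gap at slot $t$ is at least
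$$F(L)-F(L/K)-3p-Kp(t-1).$$
The difference $F(L)-F(L/K)$ is continuous and positive for $L\in[1/\kappa_0,K-1]$, so it is at least some $c_2>0$. For large $N$, the expected gap is thus at least $c_2/2$ in each of the first $\Omega(N)$ slots. This proves (b).

*Part (c).* Let $\mathcal B$ consist of $\lfloor K/2\rfloor$ arms, and call the others main arms. Write $o=p/(1-p)$, $g(i)=ip(1-p)^{i-1}$ and $h_i=(1-p)^i(1-io)$. By (8), $g(i+1)-g(i)=ph_i$. The sequence $h_i$ decreases while it is positive, and is nonpositive afterwards.

Spread the players as evenly as possible over the main arms, with $n_k\ge1$ players on arm $k$. Then $(n_k-1)o\le2L/K\le1/2$, so $h_{n_k-1}\ge\phi(1/2)>1/4$. Set
$$\nu=\frac14,\qquad\theta_k=\frac\nu{h_{n_k-1}}\le1\ \text{ on the main arms},\qquad d=\frac1{8\sqrt{pT}}\le\frac p8.$$

Fix $\sigma$, and let $\psi_k(i)=\theta_k^\sigma g(i)-\nu pi$. The increments of $\psi_k$ are $p(\theta_k^\sigma h_i-\nu)$, which locates its maximum.

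- On a main arm, the maximum is attained at both $n_k-1$ and $n_k$.
- If $\sigma_k=-1$, the maximum is 0, attained at $i=0$.
- If $\sigma_k=+1$, the maximum is $pd$, attained at $i=1$, because $(\nu+d)h_1=(\nu+d)(1-2p)\le\nu$.

There are at least as many main arms as arms in $\mathcal B$. All these maxima can therefore be attained together with exactly $N$ players. An assignment with counts $i_k$ has reward $\nu pN+\sum_k\psi_k(i_k)$, so its gap is $\sum_k(\max\psi_k-\psi_k(i_k))$, a sum of nonnegative terms.

For $k\in\mathcal B$, the inequality $g(i)\le pi$ gives $\psi_k(i)\le\sigma_kd\,g(i)$. Hence (17) holds with $\gamma=p$, and Lemma 6 gives $R(T)\ge\lfloor K/2\rfloor\sqrt{pT}/64$. $\square$
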